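\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\MC}{\mathbf{MC}}

\title{A Dichotomy and a Strict Hierarchy for the Moments\\ of Weighted Model Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the weights in weighted model counting (WMC) are random and independent across variables, the variance of the count is tractable for structured d-DNNFs and intractable for general d-DNNFs. We locate the boundary between these two results, for the variance and for every higher moment, among the languages obtained from smooth d-DNNFs by restricting how conjunctions may split the variables. The $k$-th moment is governed by the largest treewidth $t$ of a graph formed by gluing $k$ permitted vtrees along their leaves.
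First, for fixed $k$, we compute the $k$-th moment in time $2^{O(t^3)}s^{O(t)}$ on inputs of size $s$, even if exponentially many vtrees are permitted.
Second, we prove converses. Over arbitrary finite domains, a recursively enumerable language of this kind admits a polynomial time algorithm exactly when $t$ is bounded, unless FPT${}={}$W[1]. Over Boolean variables, quasi-polynomial cost is achievable exactly when $t$ is polylogarithmic. This holds unconditionally for monotone arithmetic circuits, and for all algorithms under a circuit lower bound hypothesis for \#SAT.
Finally, we show that the boundary is different for every $k$: there are FBDDs whose first $k$ moments are tractable while the next one is \#P-hard. There are also FBDDs for which every fixed moment is tractable although equivalent structured DNNFs on their $n$ variables need size $2^{\Omega(n^{1/5})}$.
\end{abstract}

\section{Introduction}
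In \emph{knowledge compilation}, a propositional theory is translated into a circuit whose syntactic properties make queries easy~\citep{dm02}. Decomposability and determinism, the properties that define d-DNNFs, make \emph{weighted model counting} (WMC) a linear time task. This underlies many exact methods for probabilistic inference.

If the weights are estimated from data, the count is itself a random variable, and its moments describe how far an inference result can be trusted. \citet{nny26} placed the second moment on the knowledge compilation map. They computed the variance in polynomial time for \emph{structured} d-DNNFs, in which all conjunctions follow one tree on the variables, called a vtree. They also proved that it is intractable for general d-DNNFs and for FBDDs. Higher moments, and the covariance of circuits with different vtrees, were left open.

These results suggest two conclusions: that a common vtree is what one must pay for the variance, and that the higher moments cost nothing further in terms of structure. We show that neither holds, and we identify the condition that is actually required.

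We call the set of variable splits that a circuit may use its \emph{skeleton}. A skeleton $R$ generates a set of vtrees, possibly exponentially many. Take $k$ of them and identify the leaves that carry the same variable. Let $\tau_k(R)$ be the largest treewidth of a graph obtained in this way. Informally, $\tau_k(R)$ is small when any $k$ of the vtrees can be decomposed together, even though no decomposition may suit all of them. We prove three results for each fixed $k$.

First, the $k$-th moment can be computed in time $2^{O(t^3)}s^{O(t)}$, where $t=\tau_k(R)$ and $s$ is the input size (Theorem~\ref{thm:alg}). The difficulty is that the moment is a sum over exponentially many $k$-tuples of vtrees. Each tuple has its own decompositions, and each must be counted exactly once.

Second, $\tau_k$ determines tractability for every language defined by a class of skeletons (Theorem~\ref{thm:dich}). Over Boolean variables, the $k$-th moment has quasi-polynomial monotone arithmetic circuits if and only if $\tau_k$ is polylogarithmic. The same condition characterizes quasi-polynomial time under a circuit lower bound hypothesis for \#SAT. Over arbitrary finite domains and for recursively enumerable classes, polynomial time is equivalent to bounded $\tau_k$, assuming FPT${}\neq{}$W[1].

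Third, these conditions form a strict hierarchy, already for Boolean FBDDs (Theorem~\ref{thm:hier}). For example, there is a class of FBDDs on which the variance is tractable and the third moment is \#P-hard. Consecutive levels are separated in succinctness by $2^{\Omega(\sqrt n)}$, without any hypothesis. Even the tractability of all fixed moments does not imply the existence of a small structured DNNF.

The classification concerns exact computation and restrictions on splits. It does not cover languages that are defined by other restrictions, such as decision trees.

\section{Related Work}
The closest work is that of \citet{nny26}. For Bayesian networks, computing a variance from two coupled copies of the model is known as network doubling~\citep{hooper09}. The standard sufficient condition for multiplying circuits is a shared vtree~\citep{pd08}, or compatibility~\citep{vergari21}; the latter work also treats integer powers of structured circuits. \citet{zhang25} multiply certain circuits that have no common vtree by restructuring them. These papers give sufficient conditions and hardness results for particular languages. We know of no published necessary and sufficient condition, and of no separation between the $k$-th and $(k+1)$-th moments for $k\ge2$.

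Different variable orders have been studied for other queries. Satisfiability of the conjunction of two differently ordered OBDDs is NP-complete~\citep{fhs78}, whereas equivalence remains tractable in several models~\citep{fhs78,gkst17,bmr26}. The recent approximation scheme of \citet{bcfm26} for total variation distance assumes a common vtree.

We borrow several ideas. Skeletons are the region graphs of sum-product networks~\citep{dv12}, and trees glued along their leaves are the display graphs of phylogenetics~\citep{bl06}. A \emph{single} tensor network of bounded degree and treewidth can be contracted efficiently~\citep{ms08}. To sum over exponentially many networks, we combine three known techniques: decomposition through well-linked boundaries~\citep{rs95}, canonical decomposition through extreme minimum cuts~\citep{lpps17}, and the matroid representation of cuts~\citep{kw20}. The grid minor argument for hardness follows \citet{gss01}. Our separating example resembles the contrast between acyclic and cyclic grid classes of permutations~\citep{jop20}.

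\section{Preliminaries}
Let $\V$ be a set of $n\ge2$ variables, where $x\in\V$ has a finite domain $D_x$. The variables are \emph{Boolean} if every domain is $\{0,1\}$. A \emph{DNNF} is a rooted directed acyclic graph with literals $x=a$ at the leaves, $\vee$-nodes, and binary $\wedge$-nodes, such that the children of each $\wedge$-node have disjoint scopes. Here the \emph{scope} of a node is the set of variables below it. A \emph{d-DNNF} is a DNNF in which no two children of a $\vee$-node have a common model.

All d-DNNFs in this paper are \emph{smooth}: the children of a $\vee$-node have equal scopes, and the root has scope $\V$. Any satisfiable d-DNNF can be put in this form in polynomial time. An \emph{FBDD} is a read-once binary decision diagram. Ours read every variable on every accepting path, so they are smooth d-DNNFs.

A \emph{vtree} is a rooted binary tree, with unordered children, whose leaves are the variables. A \emph{split} is an unordered pair of disjoint nonempty subsets of $\V$. Every $\wedge$-node, and every internal node of a vtree, induces the split formed by the scopes of its children. A variable order defines a \emph{linear} vtree, which splits off one variable at a time.

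\begin{definition}
A \emph{skeleton} $R$ is a set of splits. A vtree is a \emph{vtree of $R$} if all its splits belong to $R$; we assume that one exists. A d-DNNF \emph{respects} $R$ if all its splits belong to $R$. For a class $\C$ of skeletons, $L(\C)$ is the language of all d-DNNFs that respect a member of $\C$.
\end{definition}

Structured d-DNNFs arise, after smoothing, from skeletons that consist of the splits of one vtree. General d-DNNFs arise from the class of all skeletons.

\begin{definition}
For vtrees $\T_1,\dots,\T_k$ on $\V$, not necessarily distinct, the \emph{glued graph} $G(\T_1,\dots,\T_k)$ is their disjoint union with the $k$ leaves of each variable identified. We define $\tau_k(R)$ as the maximum treewidth of $G(\T_1,\dots,\T_k)$ over all $k$-tuples of vtrees of $R$.
\end{definition}

Clearly $1=\tau_1(R)\le\tau_2(R)\le\cdots$. For linear vtrees there is a convenient bound. Let $H$ be the graph on $\V$ that joins two variables if they are consecutive in one of the $k$ orders. In a tree decomposition of $H$, add to every bag the $k$ parents of each of its variables. This gives
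\begin{equation}\label{eq:linear}
\tw(G(\T_1,\dots,\T_k))+1\le(k+1)(\tw(H)+1).
\end{equation}

\begin{example}
If $R$ has one vtree, then $\tau_k(R)<2k$: for each tree edge, use a bag containing all copies of its two ends. Next, let $R$ read the pairs $\{x_1,x_2\},\{x_3,x_4\},\dots$ in turn, each pair in either order. It has exponentially many vtrees, and \eqref{eq:linear} gives $\tau_k(R)<4(k+1)$.
\end{example}

For a graph $\Gamma$, let $\vc_\Gamma=\bigwedge_{uv\in E(\Gamma)}(u\vee v)$. We use the following published results.

\begin{fact}\label{fact}
\begin{enumerate}
\item[(a)] A graph of treewidth $t$ with nonnegative vertex weights has a set of at most $t+1$ vertices whose removal leaves components of at most half the total weight each~\citep{rs86}.
\item[(b)] A graph of treewidth $t$ has a $g\times g$ grid minor with $g=\Omega(t^{1/10})$~\citep{ct21}.
\item[(c)] For graphs $\Gamma$ of bounded degree, every DNNF for $\vc_\Gamma$ has size $2^{\Omega(\tw(\Gamma))}$~\citep{acms20}.
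\item[(d)] Existential quantification increases the size of a DNNF by at most a constant factor~\citep{dm02}. Conditioning preserves the vtree of a structured DNNF. Two structured DNNFs of sizes $s_1,s_2$ on one vtree have a conjunction of size $O(s_1s_2)$ on that vtree~\citep{pd08}.
\end{enumerate}
\end{fact}

\section{Moments of Weighted Model Counting}
Each variable $x$ has a random weight vector $(\theta_{x,a})_{a\in D_x}$. Vectors of different variables are independent, while the entries of one vector may be correlated. The weighted model count of $f$ is $W_f=\sum_{a\models f}\prod_x\theta_{x,a(x)}$. Put $m_x(a_1,\dots,a_j)=\E[\theta_{x,a_1}\cdots\theta_{x,a_j}]$.

\begin{problem}
Given a d-DNNF for $f$ and the rational numbers $m_x(a_1,\dots,a_j)$ for all $j\le k$, the \emph{moment computation} query $\MC_k$ asks for $\E[W_f^k]$.
\end{problem}

Query $\MC_1$ is ordinary WMC, so $\MC_2$ is equivalent to the variance query of \citet{nny26}. By independence, $\E[W_f^k]$ is the value of the \emph{moment polynomial}
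\begin{equation}\label{eq:poly}
M_k(f)=\sum_{a^1,\dots,a^k\models f}\ \prod_{x\in\V}m_x(a^1(x),\dots,a^k(x)).
\end{equation}
It has one indeterminate for each variable $x$ and each multiset of $k$ values. For Boolean $x$, we write $m_{x,j}$ for the indeterminate whose multiset contains $j$ ones.

A \emph{monotone arithmetic circuit} computes a polynomial from indeterminates and nonnegative constants using $+$ and $\times$. We speak of \emph{probability weights} if every weight vector is nonnegative and sums to one. Hidden constants may depend on $k$.

\section{Tractability Results}
This section establishes the following upper bound.

\begin{theorem}\label{thm:alg}
Fix $k$. For a d-DNNF that respects a skeleton $R$, query $\MC_k$ can be answered in time $2^{O(t^3)}s^{O(t)}$, where $t=\tau_k(R)$ and $s$ is the input size. The algorithm needs neither $R$ nor $t$ as input. It also builds a monotone arithmetic circuit for $M_k(f)$ within the same bound.
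\end{theorem}

We may replace $R$ by the set of splits that occur in the circuit, since this cannot increase $\tau_k$. Put $\Delta=\max(3,k)$.

We first write the moment as a sum of tensor networks. Let $W_\gamma$ be the weighted count of node $\gamma$ over its scope. Expanding $\vee$-nodes gives
\[
W_\gamma=\sum_{\{\beta,\beta'\}}c(\gamma,\beta,\beta')\,W_\beta W_{\beta'}
\qquad\text{or}\qquad
W_\gamma=\sum_{a\in D_x}c(\gamma,a)\,\theta_{x,a}.
\]
The second form applies if the scope of $\gamma$ is $\{x\}$. In the first, the scopes of $\beta,\beta'$ form a split in $R$ of the scope of $\gamma$. The coefficients count paths through $\vee$-nodes, so they are nonnegative integers computable in polynomial time.

A \emph{port} is a pair $(i,S)$, where $i\in[k]$ and $S$ is the scope of a node. Its \emph{labels} are the nodes with scope $S$, except that the only label of $(i,\V)$ is the root. There are two kinds of \emph{atoms}. Each has at most $\Delta$ signed ports and a tensor indexed by their labels.
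\begin{itemize}
\item For $i\in[k]$ and $\{S,S'\}\in R$, a \emph{split atom} has ports $+(i,S\cup S')$, $-(i,S)$, $-(i,S')$ and tensor $c(\gamma,\beta,\beta')$.
\item For $x\in\V$, a \emph{variable atom} has ports $+(1,\{x\}),\dots,+(k,\{x\})$. Its tensor entry at $(\gamma_1,\dots,\gamma_k)$ is $\sum_{a_1,\dots,a_k}m_x(a_1,\dots,a_k)\prod_i c(\gamma_i,a_i)$.
\end{itemize}
The vertices of a glued graph $G=G(\T_1,\dots,\T_k)$ are distinct atoms. Its edges are the ports that occur once with each sign. The remaining $k$ ports $+(i,\V)$ occur once. Let $Z(G)$ be the sum, over all labelings of the ports of $G$, of the product of the tensor entries. Unfolding $W_f$ from the root in each of the $k$ factors of $W_f^k$, and replacing products of weights by their moments, gives
\begin{equation}\label{eq:sum}
M_k(f)=\sum_{\T_1,\dots,\T_k\text{ vtrees of }R}Z(G(\T_1,\dots,\T_k)).
\end{equation}

\subsection{Decomposition Lemmas}
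The algorithm will assemble all the graphs in \eqref{eq:sum} at once, remembering little about the pieces. The first lemma shows that matching ports is enough to obtain a legitimate graph. The \emph{charge} of a multiset of atoms is the formal sum of their signed ports.

\begin{lemma}\label{lem:charge}
A multiset of atoms with charge $\sum_{i=1}^k(i,\V)$ is the vertex set of the glued graph of exactly one $k$-tuple of vtrees of $R$. In particular, it has no repeated atom.
\end{lemma}
\begin{proof}
Map $(1,S)$ to the indicator vector of $S$, and map all other ports to zero. Split atoms are mapped to zero, so every variable atom occurs exactly once.

Fix $i$. The split atoms of copy $i$ then have charge
$\sum_{S\in\Pi}(i,S)-\sum_x(i,\{x\})$ for the partition $\Pi=\{\V\}$.
While $\Pi$ has a block $S$ with $|S|\ge2$, the coefficient of $(i,S)$ is positive, so some remaining atom splits $S$. Remove that atom and refine $\Pi$ accordingly. The charge keeps the displayed form. When $\Pi$ consists of singletons, the removed atoms form a vtree and the remaining charge is zero. No atom can remain, because one that splits a largest set would leave a positive coefficient. Finally, a vtree is determined by its splits.
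\end{proof}

Next we choose one decomposition for each glued graph $G$. For a nonempty vertex set $P$, its \emph{boundary} $B(P)$ consists of the ports that occur at exactly one atom of $P$. We call that atom the \emph{endpoint} of the port. A \emph{pattern} is a map $\pi:B(P)\to\{0,1\}$. A set $Q\subseteq P$ \emph{realizes} $\pi$ if it contains the endpoint of $e$ exactly when $\pi(e)=1$. Define
\[
\mu_P(\pi)=\min\{\cut_P(Q): Q\text{ realizes }\pi\},
\]
where $\cut_P(Q)$ counts the edges between $Q$ and $P\setminus Q$, and $\min\emptyset=\infty$. Call $\pi$ \emph{useful} if
\[
\mu_P(\pi)<\min\bigl(|\pi^{-1}(0)|,\,|\pi^{-1}(1)|\bigr).
\]
Since $\cut_P$ is submodular, the minimizers for a given pattern are closed under intersection. Thus a useful pattern has a unique smallest minimizer. It is neither empty nor all of $P$.

Fix linear orders on all atoms and on all ports, and order patterns lexicographically. For $|P|\ge2$, the \emph{canonical division} of $P$ is the ordered pair $(Q,P\setminus Q)$ defined as follows.
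\begin{enumerate}
\item[(I)] If $P$ has a useful pattern, $Q$ is the smallest minimizer for the first useful pattern.
\item[(II)] Otherwise, $Q$ consists of the first atom of $P$.
\end{enumerate}
Dividing recursively from $V(G)$ gives the \emph{canonical decomposition}. Its \emph{width} is the largest boundary size of a set that appears in it.

\begin{lemma}\label{lem:width}
If $\tw(G)\le t$, the canonical decomposition has width at most $4\Delta(t+1)$.
\end{lemma}
\begin{proof}
We first show that $P$ has a useful pattern if $w=|B(P)|>3\Delta(t+1)$. Weight each vertex by the number of ports of $B(P)$ whose endpoint it is. Take the set $Y$ from Fact~\ref{fact}(a). Each component of $G-Y$, and each single vertex of $Y$, has weight at most $w/2$. These parts can be grouped into two sides of weight at least $w/3$ each: either one part has weight at least $w/3$, or we add parts until the weight first reaches $w/3$. Every edge between the sides meets $Y$, so there are at most $\Delta(t+1)<w/3$ such edges. The intersection of one side with $P$ therefore realizes a useful pattern.

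The boundary of $V(G)$ has size $k\le\Delta$. In case (I), the new boundaries have sizes $|\pi^{-1}(1)|+\mu_P(\pi)$ and $|\pi^{-1}(0)|+\mu_P(\pi)$, both less than $|B(P)|$. In case (II), $|B(P)|\le3\Delta(t+1)$, and the new boundaries have size at most $|B(P)|+\Delta$.
\end{proof}

The \emph{signature} of $P$ consists of its signed boundary (its charge), the function $\mu_P$, the number $|P|$, and the first atom of $P$. Although the decomposition is defined from the top down, signatures let us recognize it from the bottom up.

\begin{lemma}\label{lem:local}
Let $P$ be the disjoint union of nonempty sets $P_1,P_2$ with boundaries of size at most $b$. From their signatures alone, we can compute the signature of $P$ and decide whether $(P_1,P_2)$ is its canonical division, in time $2^{O(b)}s^{O(1)}$.
\end{lemma}
\begin{proof}
Charges and sizes add, and the first atom is the earlier of the two. Let $C=B(P_1)\cap B(P_2)$, the set of edges between the parts. Writing $\pi_j$ for the restriction of $\pi$ to $B(P_j)\setminus C$, we have
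\begin{equation}\label{eq:glue}
\mu_P(\pi)=\min_{\rho_1,\rho_2\in\{0,1\}^C}
\Bigl(\mu_{P_1}(\pi_1,\rho_1)+\mu_{P_2}(\pi_2,\rho_2)+|\{e:\rho_1(e)\ne\rho_2(e)\}|\Bigr).
\end{equation}
Hence we can tell which case applies. In case (II), check that $|P_1|=1$ and that its atom precedes the first atom of $P_2$.

In case (I), let $\pi$ be the first useful pattern. The set $P_1$ is a minimizer for $\pi$ exactly when $\pi_1=\mathbf1$, $\pi_2=\mathbf0$ and $|C|=\mu_P(\pi)$. Suppose that it is. We claim that it is the smallest minimizer exactly when
\begin{equation}\label{eq:test}
\mu_{P_1}(\mathbf1,\rho)+|\rho^{-1}(1)|>|C|\qquad\text{for all }\rho\in\{0,1\}^C\setminus\{\mathbf1\}.
\end{equation}
A set $Q\subseteq P_1$ that realizes $\pi$ in $P$ realizes some $(\mathbf1,\rho)$ in $P_1$, and $\cut_P(Q)=\cut_{P_1}(Q)+|\rho^{-1}(1)|$. If $\rho\ne\mathbf1$, then $Q$ is a proper subset of $P_1$, and \eqref{eq:test} says precisely that no such $Q$ is a minimizer. If $\rho=\mathbf1$ and $Q\ne P_1$, then $P_1\setminus Q$ contains no endpoint of $B(P_1)$. Since $G$ is connected, an edge joins $P_1\setminus Q$ to $Q$. Thus $\cut_P(Q)>|C|$, and $Q$ is not a minimizer.
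\end{proof}

A cut function has up to $2^b$ values, so a direct count of signatures would be doubly exponential. Far fewer functions actually occur.

\begin{lemma}\label{lem:count}
Consider all multigraphs of maximum degree at most $\Delta$ in which each port of a given set of at most $b$ ports has an endpoint. They have $2^{O(b^3)}$ distinct functions $\mu$.
\end{lemma}
\begin{proof}
Let $U$ be the set of edges incident to endpoints, so $|U|\le\Delta b$. Number these edges. Record which ports share an endpoint and which edges of $U$ meet each endpoint. There are $2^{O(b^2)}$ possible records.

For $A,A^*\subseteq U$, let $\lambda(A,A^*)$ be the maximum number of vertex-disjoint paths from $A$ to $A^*$ in the line graph. The record determines whether $\mu(\pi)$ is finite. If it is, Menger's theorem gives $\mu(\pi)=\lambda(A,A^*)$, where $A$ and $A^*$ are the edges at the endpoints marked $1$ and $0$, respectively.

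Orient the line graph in both directions, and add a new source $u'$ with an arc to $u$ for each $u\in U$. The subsets of $U\cup U'$ that can be reached from $U'$ by vertex-disjoint paths form a gammoid. In it, $(U'\setminus A')\cup A^*$ has rank $|U\setminus A|+\lambda(A,A^*)$, because the sources outside $A'$ may be assumed to use trivial paths. So the record and the gammoid determine $\mu$. Every gammoid is representable over a field~\citep{mason72}. For $r\ge12$, there are at most $2^{r^3/4}$ representable matroids on a given $r$-element set~\citep{nelson18}. Here $r\le2\Delta b$.
\end{proof}

\subsection{Procedure and Complexity}
Fix a bound $b\ge\Delta$. We apply the rules in the proof of Lemma~\ref{lem:local} formally to signatures, without reference to a particular glued graph. An ordered pair of signatures is \emph{admissible} if the following hold: no port occurs in both boundaries with the same sign; the combined boundary has size at most $b$; and the test for a canonical division succeeds.

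For each signature $\sigma$ that it generates, the procedure stores a table $A_\sigma$ indexed by the labelings of the boundary.
\begin{enumerate}
\item For each atom, generate its signature and store its tensor.
\item For $r=2,\dots,n+k(n-1)$, consider every admissible pair $(\sigma_1,\sigma_2)$ of generated signatures whose sizes sum to $r$. Generate the combined signature $\sigma$. Multiply $A_{\sigma_1}$ by $A_{\sigma_2}$, sum over the labels of their common ports, and add the result to $A_\sigma$.
\item Return the sum of the tables $A_\sigma$ over all $\sigma$ with charge $\sum_i(i,\V)$. Each of these tables has one entry.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Unfolding step 2 expresses the output as a sum over ordered binary trees with atoms at the leaves. The trees that appear are those with total charge $\sum_i(i,\V)$ in which every combination is admissible.

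By Lemma~\ref{lem:charge}, the leaves of such a tree are exactly the vertices of a glued graph $G$. Its subtrees are therefore vertex sets of $G$, and their formal signatures are their true signatures. By Lemma~\ref{lem:local}, the tree is the canonical decomposition of $G$, and it has width at most $b$. Conversely, every canonical decomposition of width at most $b$ appears. Its contribution is $Z(G)$, because the label of each edge is summed once, when its two ends are first combined. Thus the procedure returns the part of \eqref{eq:sum} that comes from tuples of canonical width at most $b$, with each tuple counted once.

To choose $b$, run the procedure with one label per port and all tensor entries equal to $1$. It then counts these tuples. The number $N(\V)$ of vtrees of $R$ follows from $N(\{x\})=1$ and $N(S)=\sum N(S_1)N(S_2)$, where the sum is over the splits of $S$. Increase $b$ until the count equals $N(\V)^k$. By Lemma~\ref{lem:width}, this happens for some $b\le4\Delta(t+1)$. With this $b$, the procedure returns $M_k(f)$.

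Some generated signatures may belong to no glued graph. Even so, by \eqref{eq:glue}, each has the cut function of a multigraph of maximum degree at most $\Delta$: take a fresh vertex for each leaf and join the common ports at each combination. By Lemma~\ref{lem:count}, there are $2^{O(b^3)}s^{O(b)}$ generated signatures. Processing one pair takes $s^{O(b)}$ operations. Every table entry is a sum of at most $2^{\mathrm{poly}(s)}$ products of at most $(k+1)n$ tensor entries, so all numbers have polynomial length. Finally, the tables are computed using only $+$ and $\times$, in an order that does not depend on the moments. This gives the monotone circuit.
\end{proof}

The proof allows a different circuit in each copy. In particular, the covariance of two structured d-DNNFs with vtrees $\T_1,\T_2$ is tractable whenever $G(\T_1,\T_2)$ has bounded treewidth.

\section{Intractability Results}
We now show that no better condition on skeletons exists. Say that $\tau_k$ is \emph{polylogarithmic} on $\C$ if there is a constant $c$ such that $\tau_k(R)\le(\log_2 2n)^c$ for every $R\in\C$ on $n$ variables. \emph{Quasi-polynomial} means $2^{(\log s)^{O(1)}}$. One part of the theorem uses the following hypothesis.
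\begin{quote}
(H) For some $\delta>0$ and all sufficiently large $m$, \#SAT on inputs of length $m$ requires Boolean circuits of size at least $2^{m^\delta}$.
\end{quote}

\begin{theorem}\label{thm:dich}
Fix $k\ge2$ and a class $\C$ of skeletons.
\begin{enumerate}
\item[(a)] Over Boolean variables, the members of $L(\C)$ have monotone arithmetic circuits of quasi-polynomial size for $M_k$ if and only if $\tau_k$ is polylogarithmic on $\C$.
\item[(b)] Assume (H). Over Boolean variables, $\MC_k$ on $L(\C)$ can be answered in quasi-polynomial time if and only if $\tau_k$ is polylogarithmic on $\C$.
\item[(c)] Assume that FPT${}\ne{}$W[1] and that $\C$ is recursively enumerable. When the domains are part of the input, $\MC_k$ on $L(\C)$ can be answered in polynomial time if and only if $\tau_k$ is bounded on $\C$.
\end{enumerate}
The lower bounds in (b) and (c) hold for probability weights.
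\end{theorem}

The first lemma shows that the $k$-th moment of a disjunction reveals the conjunction of $k$ disjuncts. Let $z=(z_1,\dots,z_k)$ be \emph{selector} variables, and let $e_i$ be the $i$-th unit vector.

\begin{lemma}\label{lem:extract}
Let $h_1,\dots,h_k$ be functions of the non-selector variables. Put
$F=\bigvee_i\bigl((z=e_i)\wedge h_i\bigr)$ and $h=\bigwedge_i h_i$.
\begin{enumerate}
\item[(a)] The number of models of $h$ can be computed from $2^k$ queries $\MC_k$ on $F$ with probability weights.
\item[(b)] Over Boolean variables, if $h$ is satisfiable and $M_k(F)$ has a monotone arithmetic circuit of size $r$, then $h$ has a DNNF of size $O(r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\xi$ be a uniformly random assignment to the non-selector variables, and let $\theta_{x,a}$ be the indicator of $\xi(x)=a$. For $I\subseteq[k]$, give $z_i$ weight $1/2$ on each of $0$ and $1$ if $i\in I$, and weight $1$ on $0$ otherwise. All other selector weights are zero. Then $W_F=2^{-|I|}\sum_{i\in I}h_i(\xi)$. Inclusion--exclusion gives
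\[
\sum_{I\subseteq[k]}(-1)^{k-|I|}\,\E\Bigl[\Bigl(\sum_{i\in I}h_i(\xi)\Bigr)^k\Bigr]=k!\,\Pr[\xi\models h].
\]

(b) Substitute $m_{z_i,1}=1$ for every selector. For every other variable, substitute new indeterminates $m_{x,k}=P_x$ and $m_{x,0}=N_x$. Set all remaining indeterminates to zero. A term of \eqref{eq:poly} survives exactly when its $k$ models use different selectors and agree elsewhere. Thus the circuit now computes
\[
k!\sum_{a\models h}\ \prod_{a(x)=1}P_x\prod_{a(x)=0}N_x .
\]
Remove the gates that compute zero or no longer feed the output. There is no cancellation, and no output monomial has degree two in a pair $\{P_x,N_x\}$. Hence the inputs of each product gate involve disjoint sets of variables $x$. Replace $+,\times,P_x,N_x$ by $\vee,\wedge,x,\neg x$. Replace positive constants by true and propagate them. The result is a DNNF for $h$.
\end{proof}

A \emph{grid instance} of side $g$ has one variable with domain $D$ at each vertex of the $g\times g$ grid, and one binary constraint on each edge. Unary constraints can be absorbed into the binary ones. We name two elements of $D$ as $0$ and $1$.

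\begin{lemma}\label{lem:embed}
Let $t=\tau_k(R)$ be sufficiently large. There is $g=\Omega(t^{1/10})$ with the following property. For each grid instance of side $g$, there are $h_1,\dots,h_k$ such that the function $F$ of Lemma~\ref{lem:extract} is either false or has a d-DNNF of size $O(n|D|^3)$, over domain $D$, that respects $R$. Moreover, restriction to $g^2$ designated variables is a bijection from the models of $h$ to the solutions of the instance. Given data that depends only on $R$, the construction takes time polynomial in $n$ and $|D|$.
\end{lemma}
\begin{proof}
Choose $G=G(\T_1,\dots,\T_k)$ of treewidth $t$. Deleting all variables from $G$ leaves a forest, so $n\ge t-1\ge k$. Declare any $k$ variables to be the selectors. Deleting them reduces the treewidth by at most $k$. By Fact~\ref{fact}(b), the remainder has a $2g\times2g$ grid minor.

Merge its branch sets in $2\times2$ blocks. This gives a $g\times g$ grid minor in which every branch set $B_u$ is connected and contains a cycle. Hence $B_u$ contains a variable, which we designate to represent $u$. For each grid edge $uv$, choose one edge of $G$ between $B_u$ and $B_v$.

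Call a labeling of the vertices of $\T_i$ by elements of $D$ \emph{valid} if it satisfies these conditions:
\begin{enumerate}
\item the selectors are labeled $e_i$, and all other vertices outside the branch sets are labeled $0$;
\item every edge of $\T_i$ inside a branch set has equal labels at its ends;
\item every chosen edge that lies in $\T_i$ satisfies the corresponding grid constraint.
\end{enumerate}
Define $(z=e_i)\wedge h_i$ to accept the assignments to the leaves that extend to a valid labeling.

Every component of the subgraph of $\T_i$ induced by $B_u$ contains a variable. Otherwise, all edges of $G$ at that component would belong to $\T_i$. The component would then be all of $B_u$, which does contain a variable.

For each vertex $v$ of $\T_i$ and each $c\in D$, create a node $\gamma(v,c)$. It accepts the assignments that extend to a labeling of the subtree at $v$ that obeys conditions 1--3 and gives $v$ the label $c$. At a leaf, this node is a literal or false. At a vertex with children $v_1,v_2$, it is the disjunction of $\gamma(v_1,c_1)\wedge\gamma(v_2,c_2)$ over the permitted pairs $(c_1,c_2)$.

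This disjunction is deterministic, because $c$ and the assignment determine each $c_j$. If $v_j$ is outside the branch sets, its label is prescribed. If it is in the same branch set as $v$, its label is $c$. Otherwise, its component lies in the subtree at $v_j$ and contains a variable, whose value is its label. For the same reasons, the disjunction over the labels of the root is deterministic. The circuits for different $i$ are mutually exclusive because of the selectors. Joining them and deleting false nodes gives the required d-DNNF.

For a model of $h$, the $k$ valid labelings agree on all non-selector variables. Together they are constant on every $B_u$ and satisfy all grid constraints. Conversely, each solution determines these labelings, and hence one model of $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
All three ``if'' directions follow from Theorem~\ref{thm:alg}.

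For (a) and (b), suppose that $\tau_k$ is not polylogarithmic. Choose $R_j\in\C$ on $n_j$ variables with $\tau_k(R_j)>(\log_2 2n_j)^j$. The grid sides $g_j$ from Lemma~\ref{lem:embed} tend to infinity, and $\log n_j=g_j^{o(1)}$. Thus any quasi-polynomial function of $n_j$ is at most $2^{g_j^{o(1)}}$.

(a) Apply Lemma~\ref{lem:embed} to $\vc_\Gamma$, where $\Gamma$ is the grid of side $g_j$. We obtain a d-DNNF of size $O(n_j)$ for a function $F$. By Lemma~\ref{lem:extract}(b) and Fact~\ref{fact}(d), a monotone circuit of size $r$ for $M_k(F)$ gives a DNNF of size $O(r)$ for $\vc_\Gamma$. Since $\tw(\Gamma)=g_j$, Fact~\ref{fact}(c) gives $r=2^{\Omega(g_j)}$.

(b) Counting the solutions of Boolean grid instances is \#P-hard. Indeed, counting vertex covers is \#P-hard for planar graphs of maximum degree four~\citep{vadhan01}. Such a graph can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint paths~\citep{valiant81}. Put one disjunction on each path and equalities on its other edges, and fix unused grid vertices to $0$. Fixing vertices also lets us pad an instance to any larger grid.

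Suppose that $\MC_k$ has a quasi-polynomial time algorithm. Hard-wire the data for $R_j$ and apply Lemmas~\ref{lem:embed} and~\ref{lem:extract}(a). This gives Boolean circuits of size $2^{g_j^{o(1)}}$ that count the solutions of all Boolean grid instances of side at most $g_j$. For a fixed $\eta>0$, \#SAT at length $m=\lfloor g_j^\eta\rfloor$ then has circuits of size $2^{m^{o(1)}}$. This contradicts (H).

(c) Suppose that $\tau_k$ is unbounded. To decide whether a graph has a clique of size $g$, use pairs of its vertices as the domain of a grid instance of side $g$. Require the first coordinate to be constant in each row and the second to be constant in each column. Require the two coordinates to be equal on the diagonal and adjacent off the diagonal. The solutions are the ordered cliques of size $g$.

Enumerate $\C$ until a skeleton containing the required grid minor appears, and find the vtrees and the minor by exhaustive search. The time for this depends only on $g$. With Lemmas~\ref{lem:embed} and~\ref{lem:extract}(a), a polynomial time algorithm for $\MC_k$ would make the W[1]-complete clique problem fixed-parameter tractable.
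\end{proof}

\section{Application for Separating the Moments}
Theorem~\ref{thm:dich} leaves open the possibility that the conditions for $k=2,3,\dots$ all coincide. We show that they are all different. Variables are Boolean throughout this section.

\begin{theorem}\label{thm:hier}
For every $k\ge1$, there is a class $\HH_k$ of FBDDs with the following properties.
\begin{enumerate}
\item[(a)] Their skeletons have bounded $\tau_k$, and $\MC_1,\dots,\MC_k$ can be answered on $\HH_k$ in polynomial time. Query $\MC_{k+1}$ is \#P-hard on $\HH_k$ under Turing reductions, even for probability weights.
\item[(b)] For infinitely many $n$, the class contains an FBDD of size $O(n)$, for a function $F$ of $n$ variables, such that $M_{k+1}(F)$ requires monotone arithmetic circuits of size $2^{\Omega(\sqrt n)}$. For each fixed $t$, every d-DNNF for $F$ whose skeleton has $\tau_{k+1}\le t$ has size $2^{\Omega(\sqrt n)}$.
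\end{enumerate}
There is also an infinite class $\HH_\infty$ of polynomial-size FBDDs on which $\MC_k$ takes polynomial time for every fixed $k$, although equivalent structured DNNFs require size $2^{\Omega(n^{1/5})}$.
\end{theorem}

We arrange $d$ sequences of variables in a cycle, and compare each with the next. One comparison is shifted. If any comparison is omitted, the shift can be undone and all sequences can be scanned together. If all are present, going around the cycle copies an assignment from one row to the next.

Let $d\ge2$, and let $\varphi$ be a CNF with $m$ variables and $\ell\ge2$ clauses. Put $L=m\ell$. Introduce $d$ \emph{tapes} $X^j=(x^j_1,\dots,x^j_L)$, each divided into $\ell$ consecutive \emph{rows} of length $m$. Define the following functions.
\begin{itemize}
\item For $j<d$, function $h_j$ requires $X^j=X^{j+1}$.
\item Function $h_d$ requires $x^d_p=x^1_{p+m}$ for all $p\le L-m$. It also requires that, for each $r$, the $r$-th row of $X^d$ satisfies the $r$-th clause of $\varphi$.
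\end{itemize}
In a model of $h=\bigwedge_jh_j$, all rows of all tapes are equal. Thus restriction to the first row of $X^1$ is a bijection from the models of $h$ to those of $\varphi$. Let
\[
F_{d,\varphi}=\bigvee_{j=1}^d\bigl((z=e_j)\wedge h_j\bigr).
\]
It has $n=dL+d$ variables.

To evaluate $h_j$, first read its two tapes in the following \emph{merged run}:
\begin{align*}
&x^j_1,x^{j+1}_1,\ x^j_2,x^{j+1}_2,\ \dots,\ x^j_L,x^{j+1}_L &&(j<d),\\
&x^1_1,\dots,x^1_m,\ \ x^d_1,x^1_{m+1},\dots,x^d_{L-m},x^1_L,\ \ x^d_{L-m+1},\dots,x^d_L&&(j=d).
\end{align*}
Then read the other tapes, one after another, in increasing order of index. Constant width suffices: we remember one tape bit and whether the current clause has been satisfied.

The FBDD for $F_{d,\varphi}$ reads $z_1,z_2,\dots$ until it finds $z_j=1$, and rejects if there is none. It then evaluates $h_j$, and finally checks that $z_{j+1},\dots,z_d$ are zero. Its size is $O(dn)$. Let $R_{d,\varphi}$ consist of the splits of these $d$ variable orders.

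\begin{lemma}\label{lem:cycle}
For all $1\le k<d$, we have $\tau_k(R_{d,\varphi})<12k(k+1)$.
\end{lemma}
\begin{proof}
The skeleton has no vtrees other than its $d$ orders. Indeed, a suffix that contains some but not all tape variables identifies $j$ through its remaining selectors. Also, a suffix that contains only selectors has at most one split.

Take $k$ of the orders. Some index $j^*\in[d]$ is unused. Call a tape \emph{active} if it occurs in one of the chosen merged runs, so there are at most $2k$ active tapes. Give $x^j_p$ the \emph{time} $p$ if $j\le j^*$, and the time $p+m$ if $j>j^*$. In every chosen merged run, the times of consecutive variables differ by at most one. For $j<d$, this holds because $j\ne j^*$. For $j=d$, it holds because then $1\le j^*<d$.

Let $H$ be the graph in \eqref{eq:linear}, and let $\Pi$ be the path through $z_1,\dots,z_d,X^1,\dots,X^d$. Each chosen order contributes at most four edges that lie neither in $\Pi$ nor in its merged run. They enter the run, leave the run, skip the two tapes already read, and return to the selectors. Let $Y$ contain one end of each such edge, together with the first and last variable of each active tape. Then $|Y|\le8k$.

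The graph $H-Y$ is the disjoint union of subpaths of $\Pi$ and a graph on the active tapes. In the latter, the times of adjacent variables differ by at most one. Taking the variables of two consecutive times as a bag gives a path decomposition with bags of size at most $4k$. Adding $Y$ to every bag gives $\tw(H)+1\le12k$. Now apply \eqref{eq:linear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
Let $\HH_k$ consist of the FBDDs for $F_{k+1,\varphi}$, over all $\varphi$. Lemma~\ref{lem:cycle} and Theorem~\ref{thm:alg} give the first $k$ moments in polynomial time. By Lemma~\ref{lem:extract}(a), the models of $\varphi$ can be counted with $2^{k+1}$ queries $\MC_{k+1}$. This proves (a).

For (b), take $\varphi=\vc_\Gamma$, where $\Gamma$ ranges over a family of cubic expanders on $m$ vertices. Then $\ell=3m/2$, $n=\Theta(m^2)$ and $\tw(\Gamma)=\Omega(m)$. By Fact~\ref{fact}(c,d), every DNNF for $h$ has size $2^{\Omega(m)}$. Lemma~\ref{lem:extract}(b) transfers this bound to monotone circuits for $M_{k+1}(F)$. For fixed $t$, Theorem~\ref{thm:alg} converts a d-DNNF with $\tau_{k+1}\le t$ into such a circuit with a polynomial increase in size. This gives the second assertion.

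For $\HH_\infty$, use the same formulas with $d=\lceil\sqrt m\rceil$, so that $n=\Theta(m^{5/2})$. For fixed $k$, only finitely many members have $d\le k$. Hence $\tau_k$ is bounded by Lemma~\ref{lem:cycle}, and $\MC_k$ is tractable. Suppose that $F_{d,\varphi}$ has a structured DNNF of size $r$. Condition it on $z=e_j$ for each $j$ and conjoin the $d$ results. By Fact~\ref{fact}(d), this gives a DNNF of size $r^{O(d)}$ for $h$. Therefore $r\ge2^{\Omega(m/d)}=2^{\Omega(n^{1/5})}$.
\end{proof}

Since the lower moments are tractable on $\HH_k$, part (a) also holds for central moments. The case $d=2$ confirms a conjecture of \citet{nny26} on covariance. The functions $h_1,h_2$ have OBDDs of constant width in different orders. Under the random assignment weights of Lemma~\ref{lem:extract}, $\E[W_{h_1}W_{h_2}]=\Pr[\xi\models h]$. Thus covariance without a common vtree is \#P-hard. Table~\ref{tab} collects the results for moments.

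\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Query & structured d-DNNF & $\HH_\infty$ & $\HH_k$ & FBDD, d-DNNF\\
\midrule
$\MC_1$ & \checkmark & \checkmark & \checkmark & \checkmark\\
$\MC_2,\dots,\MC_k$ & \checkmark & \checkmark & \checkmark & $\circ$\\
$\MC_{k+1}$ & \checkmark & \checkmark & $\circ$ & $\circ$\\
\bottomrule
\end{tabular}
\caption{Moment queries over Boolean variables, for fixed $k\ge2$. The symbol \checkmark\ means polynomial time, and $\circ$ means \#P-hard.}
\label{tab}
\end{table}

\section{Conclusion}
For languages defined by their permitted splits, the cost of the $k$-th moment of WMC depends on whether every $k$ vtrees can be decomposed together. Theorem~\ref{thm:dich} makes this a necessary and sufficient condition in three settings, one of which needs no complexity hypothesis. The condition becomes strictly stronger with $k$, and all these conditions together remain weaker than having a common vtree. In particular, pairwise agreement between vtrees is enough for the variance.

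Our algorithm has large constants and has not been implemented. Over Boolean variables, we have characterized quasi-polynomial cost only, and the exact boundary of polynomial time remains open. We also do not determine whether the variance of a general d-DNNF can be approximated within relative error in polynomial time.

\end{document}
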